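# Identifying Causal Effects with Arbitrary Latent Variables via Cholesky Factorization: A Complete Criterion for Linear Models with Known Noise Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Equal noise variances make a linear causal model identifiable when every variable is observed. We determine which causal effects remain identifiable when variables are hidden. We assume only that the model is linear and acyclic, with uncorrelated noise variables of a common, known variance. The graph is unknown, the latent variables are arbitrary in number and position, and no faithfulness, sparsity or genericity is required.

Our main result is an algorithm that, given the exact observed covariance matrix, decides in polynomial time whether the mean effect of a single or joint intervention is identified. Moreover, one weighted graph, computed in $O(q^4)$ operations for $q$ observed variables, gives the correct value of every identified effect.

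For the remaining effects, two latent variables produce every value that any number of them can produce. Given a causal ordering, we obtain sharp bounds on all direct and total effects from one Cholesky factorization. Without the ordering, the width of the sharp bounds on a total effect is NP-hard to approximate within a factor $q^{1/2-\epsilon}$.

## 1 Introduction

Causal graphs are usually learned in order to predict what an intervention will do. In genetics, medicine and economics, this is attempted with an incomplete list of the relevant variables. The analyst seldom knows how many are missing or where they act. It is therefore important to know which predictions hold in every model that fits the data.

Without latent variables, equal noise variances settle the matter. The directed acyclic graph (DAG) of a linear model is then identifiable (Peters and Bühlmann, 2014). It can be learned in polynomial time by comparing conditional variances, without a faithfulness assumption (Ghoshal and Honorio, 2018; Chen et al., 2019). Strieder and Drton (2024) identify total effects when only some of the variances are equal.

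With latent variables, the classical completeness theorems take a graph as input. This is either the causal diagram (Huang and Valtorta, 2006; Shpitser and Pearl, 2006) or a partial ancestral graph (Jaber et al., 2019), which is learned under faithfulness. Malinsky and Spirtes (2017) estimate the possible linear effects over such an equivalence class. For linear models with a known graph, there are sufficient criteria for generic identification (Foygel et al., 2012; Sturma and Drton, 2025; Hochsprung et al., 2026). Results for an unknown graph use further structure, such as non-Gaussian noise (Adams et al., 2021; Dai et al., 2026), a preference for the sparsest fit (Asiaee et al., 2026), or an incoherent sparse plus low-rank decomposition (Yu and Honorio, 2026).

The closest work is that of Cai et al. (2023). Their algorithm CDCF learns a fully observed DAG by a pivoted Cholesky factorization. They note that a hidden parent raises a Cholesky pivot above the common noise level. Their second algorithm, CDCF$^+$, takes this level as input and inserts latent variables to explain the excess. They observe that equal variances do not guarantee recovery, and they ask for conditions that do. We find exactly which interventional conclusions any method can draw from the covariance matrix under their assumptions.

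**Contributions:** For linear acyclic models with a known common noise variance and arbitrary latent variables, we prove the following.

1. Whether an interventional mean is determined by the covariance matrix can be decided in polynomial time. One canonical DAG gives the value whenever it is determined (Theorem 2.2). The ancestral relations shared by all compatible models can also be computed (Theorem 2.1).
2. The ambiguity created by latent variables spreads from their children only along edges of weight less than one in absolute value, however strong the confounding is (Theorem 2.3).
3. Two latent variables suffice to attain every possible value of an effect. For a given ordering, direct and total effects have explicit sharp bounds (Theorem 3.2). For an unknown ordering, the width of the sharp bounds on a total effect is NP-hard to approximate (Theorem 3.3).

**Organization.** Section 2 presents the identification algorithm and its guarantees. Section 3 treats effects that are not identified. Section 4 works through two examples, and Section 5 concludes. The proofs are in Appendix A.

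**Notations.** The observed nodes are $V=\{1,\dots,q\}$. The column vector $X$ of observed variables has covariance matrix $\Sigma\succ0$. We write $e_v$ for a coordinate vector, $S+v$ for $S\cup\{v\}$, and $S-v$ for $S\setminus\{v\}$.

For $v\notin S$, let $a(v\mid S)^\top X$ be the residual of the linear regression of $X_v$ on $X_S$, and let $\alpha(v\mid S)$ be its standard deviation. For an ordering $\pi$ of $V$, we write $a_v^\pi$ and $\alpha_v^\pi$ when $S$ is the set of predecessors of $v$. If the nodes are labeled in the order $\pi$ and $\Sigma=U^\top U$ is the Cholesky factorization, then $\alpha_v^\pi=U_{vv}$ and $a_v^\pi=\alpha_v^\pi U^{-1}e_v$. We call $\alpha_v^\pi$ a *pivot*.

## 2 Identify Causal Effects via Cholesky Factorization

### 2.1 Preliminaries and Assumptions

Consider a DAG on $V$ and an arbitrary finite set of latent nodes. Each variable is a linear combination of its parents, with nonzero weights, plus a noise variable. We make two assumptions throughout.

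**A1** The noise variables have mean zero, are uncorrelated, and share one variance $\sigma^2>0$.

**A2** The value of $\sigma$ is known. We rescale the data so that $\sigma=1$.

This is the population version of the setting of Cai et al. (2023, Section 3). Substituting out the latent variables gives

$$X=W^\top X+\Lambda\xi+N, \tag{1}$$

where $N$ and $\xi$ collect the noise variables of the observed and latent nodes. The entry $W_{uv}$ is the total weight of the directed paths from $u$ to $v$ whose interior nodes are all latent. The graph of $W$ is acyclic. We write $\lambda_v^\top$ for row $v$ of $\Lambda$, and we put $a_v(W)=e_v-W_{:,v}$.

By (1), $(I-W)^\top\Sigma(I-W)=I+\Lambda\Lambda^\top$. Hence $W$ belongs to

$$\mathcal W=\mathcal W(\Sigma)=\{W \text{ acyclic}:\ (I-W)^\top\Sigma(I-W)\succeq I\}. \tag{2}$$

Conversely, each $W\in\mathcal W$ comes from a model with observed covariance $\Sigma$: factor $(I-W)^\top\Sigma(I-W)-I$ as $\Lambda\Lambda^\top$ and use the entries of $\xi$ as latent roots. We call these models *compatible*. With Gaussian noise they all have the same observed distribution.

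**Remark 1.** If some observed node is assumed to have no parents, then $\sigma^2=\min_v\Sigma_{vv}$, so A2 holds. Some information about $\sigma$ is necessary: if a value $\sigma^2<\lambda_{\min}(\Sigma)$ is allowed, Theorem 3.2 shows that no direct or total effect is identified.

Equality of the variances is less important. The same set (2) arises if we assume only that each observed noise variance is *at least* one. Known positive lower bounds that differ between nodes reduce to this case by rescaling.

**Queries.** A *query* consists of a set $J\subseteq V$, values $t\in\mathbb R^J$, and a vector $g\in\mathbb R^q$. It asks for the mean of $g^\top X$ when $X_J$ is set to $t$ by intervention. The answer is $g^\top b(W)$, where the *response* $b=b(W)$ is the unique solution of

$$b_J=t,\qquad a_v(W)^\top b=0\quad(v\notin J). \tag{3}$$

The query is *identified* if $g^\top b(W)$ is constant on $\mathcal W$. The total effect of $i$ on $j$ is the case $J=\{i\}$, $t=1$, $g=e_j$. The direct effect $W_{ij}$ is the case $J=V-j$, $t=(e_i)_J$, $g=e_j$.

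**Closed sets.** An ordering is *admissible* if all its pivots are at least one. These are exactly the topological orderings of members of $\mathcal W$ (Lemma A.1). A set is *closed* if it is a prefix of an admissible ordering. Intersections of closed sets are closed (Lemma A.2), so every set $S$ has a smallest closed superset $\operatorname{cl}(S)$.

### 2.2 Algorithm

There may be $q!$ admissible orderings, each with a continuum of compatible models. Closures, however, can be computed greedily.

> **Algorithm 1** (Closure)
>
> **input:** $\Sigma$ and $S\subseteq V$. **output:** $\operatorname{cl}(S)$.
>
> 1. Set $T=V$.
> 2. While some $v\in T\setminus S$ has $[(\Sigma_{T,T})^{-1}]_{vv}\le1$, delete one such $v$ from $T$.
> 3. Return $T$.

For a closed set $C$ and a node $v\notin C$, define

$$P_C(v)=\operatorname{cl}(C+v)-v,\qquad a_v^C=a(v\mid P_C(v)),\qquad \alpha_v^C=\alpha(v\mid P_C(v)).$$

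Thus $P_C(v)$ is the smallest predecessor set that $v$ can have in an admissible ordering where it follows all of $C$. We call $v$ *$C$-rigid* if $\alpha_v^C=1$.

For $C=\emptyset$ we write $P(v)$, $\hat a_v$ and $\hat\alpha_v$, and we say *rigid*. The *canonical DAG* is the matrix $\widehat W$ with columns $e_v-\hat a_v$. It is obtained by regressing each $X_v$ on $X_{P(v)}$.

> **Algorithm 2** (Identification)
>
> **input:** $\Sigma$ and a query $(J,t,g)$. **output:** its value, or "not identified".
>
> 1. Compute $\widehat W$ and $\hat b=b(\widehat W)$.
> 2. Call $m\in J$ *exposed* if $m$ is not rigid and $\hat a_m^\top\hat b\ne0$.
> 3. For each exposed $m$, put $C=\operatorname{cl}(\{m\})$ and find the unique expansion
> $$g=h+\sum_{v\notin C\cup J}y_v\,a_v^C,\qquad h \text{ supported on } C\cup J. \tag{4}$$
> If some $v$ with $y_v\ne0$ has $\alpha_v^C>1$ or $(a_v^C)^\top\hat b\ne0$, return "not identified".
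> 4. Return $g^\top\hat b$.

The expansion exists and is unique because the vectors $a_v^C$ for $v\notin C\cup J$, together with $e_u$ for $u\in C\cup J$, form a unit triangular matrix in any admissible ordering with prefix $C$.

At an exposed node, the intervention moves a residual that may carry information about latent variables. This is where intervening and conditioning can first differ. Step 3 checks whether the outcome depends only on equations that the difference cannot affect.

**Time Complexity.** Each deletion in Algorithm 1 is a rank-one update of an inverse, so a closure costs $O(q^3)$ arithmetic operations. Computing $\widehat W$ costs $O(q^4)$, and Algorithm 2 costs $O((1+|J|)q^4)$. Only squared pivots are needed, so the bit complexity is polynomial for rational input.

**Remark 2.** Deleting sinks by inspecting the diagonal of the precision matrix is due to Ghoshal and Honorio (2018). The closed sets form a convex geometry in the sense of Edelman and Jamison (1985), where greedy computation of closures is standard. The new part is the connection between these closures and identification.

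### 2.3 Exact Recovery

**Theorem 2.1 (Exact recovery of ancestors and equations).** *Assume A1 and A2.*

*(a) A node $u\ne v$ is an ancestor of $v$ in every compatible model if and only if $u\in P(v)$.*

*(b) The latent term $\lambda_v^\top\xi$ vanishes in every compatible model if and only if $v$ is rigid. In that case $W_{:,v}=\widehat W_{:,v}$ for all $W\in\mathcal W$.*

The next theorem is our main result. It covers every covariance matrix that the model can generate, including those with cancelling paths.

**Theorem 2.2 (Complete identification).** *Assume A1 and A2. A query is identified if and only if Algorithm 2 returns a value. Every identified query has the value $g^\top b(\widehat W)$.*

The second statement is not automatic, because $\widehat W$ need not be compatible (see Section 4). We prove it by showing that $b(\widehat W)$ always lies in the affine hull of the compatible responses.

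To see how much is identified in a given model, call an edge $u\to v$ between observed nodes *weak* if its weight $w$ satisfies

$$w^2\le1-1/\Sigma_{uu}. \tag{5}$$

Let $B$ consist of the observed nodes that have a latent parent, together with all nodes reachable from them by directed paths of weak edges.

**Theorem 2.3 (Localization).** *Assume A1 and A2. Every observed node outside $B$ is rigid, so $\widehat W$ recovers its parents and weights exactly. Every query with $J\cap B=\emptyset$ is identified.*

The outcome of such a query may itself be confounded. The set $B$ can also be small in a deep graph. Suppose that $k$ observed nodes have a latent parent and that each observed node has at most $d$ observed children. If the edges independently have $|w|<1$ with probability at most $\rho<1/d$, then counting paths gives $\mathbb E|B|\le k/(1-d\rho)$.

The inequality in (5) cannot be made strict. Take a chain with constant weight $0<|w|<1$, and let a latent parent raise the variance of its first node to $1/(1-w^2)$. Every edge then satisfies (5) with equality. The chain is stationary and can be ordered outward from any node, so no node is rigid.

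**Estimation from samples.** Fix $\Sigma$ and a query, and let an estimator of $\Sigma$ have error $O_P(n^{-1/2})$. Run the algorithms with differences smaller than $\eta_n$ treated as zero, where $\eta_n\to0$ and $\sqrt n\,\eta_n\to\infty$. Each of the finitely many tested quantities is a smooth function of $\Sigma$. So, with probability tending to one, the algorithms take the same branches as on $\Sigma$. The decision is then correct, and an identified value is estimated with error $O_P(n^{-1/2})$. This guarantee is pointwise in $\Sigma$; Section 3.2 gives uniformly valid confidence statements.

## 3 Bounding Causal Effects with Latent Variables

### 3.1 The Responses That Latent Variables Can Produce

Fix an admissible ordering $\pi$ and label the nodes in that order. Write

$$\Sigma=U^\top U,\qquad \alpha_v=U_{vv},\qquad r_v=\sqrt{\alpha_v^2-1},\qquad s_v=r_v/\alpha_v.$$

Let $\mathcal W_\pi$ be the set of strictly upper triangular members of $\mathcal W$. It contains the regression matrix $W^\pi$, whose columns are $e_v-a_v^\pi$.

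The matrix inequality in (2) couples all the equations. For a single response, it reduces to a scalar recursion.

**Proposition 3.1.** *Let $b,c\in\mathbb R^q$. Put $x=U^{-\top}b$, $\tau_0=0$ and $\tau_v=\sum_{u\le v}(c_u^2-x_u^2)$. There is a matrix $W\in\mathcal W_\pi$ with $(I-W)^\top b=c$ if and only if*

$$(c_v-\alpha_vx_v)^2\le r_v^2\,\tau_{v-1}\qquad(v=1,\dots,q). \tag{6}$$

*In that case $W$ can be chosen to need at most two latent variables. One suffices if equality holds throughout (6).*

The case $b=c=0$ says that one latent variable fits $\Sigma$ exactly in every admissible ordering. This case is essentially the rank-one construction in the convergence argument of Cai et al. (2023, Appendix A). Our proof uses the filter of Kalman (1960). The recursion is related to the Schur parametrization of triangular contractions (Constantinescu, 1996).

### 3.2 Sharp Bounds

**Theorem 3.2 (Sharp bounds).** *Assume A1 and A2.*

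*(a) Every value that a query takes on $\mathcal W$ is attained by a compatible model with at most two latent variables.*

*(b) Fix an admissible ordering $\pi$ and nodes $i<j$. On $\mathcal W_\pi$, the direct effect $W_{ij}$ ranges over exactly the closed interval with endpoints*

$$W^\pi_{ij}\ \pm\ r_j\sum_{v=i}^{j-1}r_v\,\big|[U^{-1}]_{iv}\big|\prod_{u=v+1}^{j-1}\alpha_u. \tag{7}$$

*Both endpoints are attained with at most one latent variable.*

*(c) In the same setting, the total effect of $i$ on $j$ ranges over exactly the closed interval with endpoints $U_{ij}/\alpha_i\pm s_iR_{i+1}$, where*

$$R_{j+1}=0,\qquad R_v=\max_{0\le z\le s_v}\Big(|U_{vj}|\,z+\sqrt{1-z^2}\,R_{v+1}\Big). \tag{8}$$

The maximum in (8) is attained at $z=\min\{s_v,\ |U_{vj}|/(U_{vj}^2+R_{v+1}^2)^{1/2}\}$, with $0/0=0$. All the intervals for one ordering can therefore be computed in $O(q^3)$ operations.

For two variables, the half-width is $s_1r_2$. This has the product form of the omitted variable bias formula of Cinelli and Hazlett (2020), with the pivots supplying the two sensitivity parameters.

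By (a), limiting the number of latent variables to any $k\ge2$ identifies no additional query. When the ordering is unknown, the possible values are the union over all admissible orderings. Theorem 2.2 decides whether this union is a single point. Measuring it is much harder.

**Theorem 3.3 (Hardness).** *Let the input be a rational matrix $\Sigma$ with $\mathcal W\ne\emptyset$ and two nodes $i,j$. Let $\omega$ be the largest minus the smallest compatible total effect of $i$ on $j$.*

*(a) For every fixed $0<\epsilon<1/2$, it is NP-hard to compute a number in $[\omega,\ q^{1/2-\epsilon}\omega]$.*

*(b) It is coNP-hard to decide whether this effect is negative in every compatible model.*

*Both statements hold for matrices whose condition number is polynomial in $q$.*

A valid, possibly wider, interval is still easy to compute without the ordering.

**Proposition 3.4.** *Let $C=\operatorname{cl}(\{i\})$ and $j\notin C$. Let $\beta$ be the coefficient of $X_i$ in the regression of $X_j$ on $X_C$. Every compatible total effect of $i$ on $j$ is within $\alpha(j\mid C)\sqrt{1-\hat\alpha_i^{-2}}$ of $\beta$.*

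**Finite-sample validity.** Let $\widehat\Sigma$ be the average of $XX^\top$ over $n$ independent Gaussian observations, and suppose that

$$\eta=\big(\sqrt q+\sqrt{2\log(1/\delta)}\big)/\sqrt n<1.$$

The smallest singular value of an $n\times q$ standard Gaussian matrix is at least $\sqrt n(1-\eta)$ with probability at least $1-\delta$ (Davidson and Szarek, 2001). On this event $\widetilde\Sigma=\widehat\Sigma/(1-\eta)^2\succeq\Sigma$, so (2) gives $\mathcal W(\Sigma)\subseteq\mathcal W(\widetilde\Sigma)$.

Now compute the ancestors of Theorem 2.1(a) and the intervals of Proposition 3.4 from $\widetilde\Sigma$. With probability at least $1-\delta$, all reported ancestors are true ancestors and all intervals contain the true effects. This holds uniformly over Gaussian models satisfying A1 and A2.

## 4 Numerical Examples

**A confounded chain.** Let $X_1=2\xi+N_1$, $X_2=X_1+N_2$ and $X_3=X_2-2\xi+N_3$. Then

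$$\Sigma=\begin{bmatrix}5&5&1\\5&6&2\\1&2&3\end{bmatrix}.$$

The smallest-pivot rule of CDCF starts with node 3, which is the sink. The only admissible ordering is $(1,2,3)$, with squared pivots $5$, $1$ and $9/5$. So $\Sigma$ determines the ordering.

The total effects of 1 on 2 and of 2 on 3 are identified, and both equal 1. In the first query node 1 is exposed, but the test in Step 3 is passed. Theorem 3.2 gives $[-8/5,0]$ for the direct effect of 1 on 3 and $[-3/5,1]$ for the total effect. The true values are the right endpoints.

**A reversible edge.** Let $\Sigma=\begin{bmatrix}4&2\\2&2\end{bmatrix}$. The ordering $(1,2)$ has squared pivots $4,1$, and the ordering $(2,1)$ has $2,2$. Hence $\widehat W=0$, which is not compatible because $\det(\Sigma-I)<0$.

The effect of 1 on 2 takes exactly two values, $0$ and $1/2$. Node 2 is $\{1\}$-rigid, so it is the second test in Step 3 that detects the ambiguity.

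## 5 Conclusion

For linear acyclic models with a known common noise variance, we have given a complete polynomial-time test for identifying interventional means from the covariance matrix. It needs no knowledge of the graph and places no restriction on the latent variables. One canonical DAG answers every identified query. Direct and total effects have explicit sharp bounds for a given ordering, while the sharp width for a total effect is hard to approximate without one.

These results concern effects among observed variables, and they do not recover the latent part of the graph. Further assumptions, such as faithfulness, non-Gaussian noise or the sparsity favored by CDCF$^+$, can identify more. We have not analyzed them here.

## References

Adams, J., Hansen, N. R. and Zhang, K. (2021). Identification of partially observed linear causal models: graphical conditions for the non-Gaussian and heterogeneous cases. *NeurIPS*.

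Asiaee, A., Pal, S., O'Quinn, J. and Long, J. P. (2026). Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959.

Cai, Y., Li, X., Sun, M. and Li, P. (2023). Recovering linear causal models with latent variables via Cholesky factorization of covariance matrix. arXiv:2311.00674.

Chen, W., Drton, M. and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. *Biometrika* 106.

Cinelli, C. and Hazlett, C. (2020). Making sense of sensitivity: extending omitted variable bias. *JRSS B* 82.

Constantinescu, T. (1996). *Schur Parameters, Factorization and Dilation Problems*. Birkhäuser.

Dai, H., Albrecht, I., Spirtes, P. and Zhang, K. (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.

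Edelman, P. H. and Jamison, R. E. (1985). The theory of convex geometries. *Geometriae Dedicata* 19.

Foygel, R., Draisma, J. and Drton, M. (2012). Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics* 40.

Ghoshal, A. and Honorio, J. (2018). Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*.

Hochsprung, T., Sturma, N., Runge, J., Drton, M. and Gerhardus, A. (2026). Identifying direct causal effects in latent factor models by accounting for unidentified parents. arXiv:2605.28105.

Huang, Y. and Valtorta, M. (2006). Pearl's calculus of intervention is complete. *UAI*.

Jaber, A., Zhang, J. and Bareinboim, E. (2019). Causal identification under Markov equivalence: completeness results. *ICML*.

Kalman, R. E. (1960). A new approach to linear filtering and prediction problems. *Journal of Basic Engineering* 82.

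Malinsky, D. and Spirtes, P. (2017). Estimating bounds on causal effects in high-dimensional and possibly confounded systems. *International Journal of Approximate Reasoning* 88.

Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* 101.

Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.

Strieder, D. and Drton, M. (2024). Identifying total causal effects in linear models under partial homoscedasticity. arXiv:2408.06046.

Sturma, N. and Drton, M. (2025). Trek-based parameter identification for linear causal models with arbitrarily structured latent variables. arXiv:2507.18170.

Yu, W. and Honorio, J. (2026). Provable guarantees and efficient learning of structural equation models with latent confounders. arXiv:2609.18535.

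Zuckerman, D. (2007). Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing* 3.

## A Proofs

The first two lemmas describe the admissible orderings. Lemmas A.3–A.5 describe the affine hull of the responses and contain the main argument. Throughout, $\mathcal W\ne\emptyset$ because it contains the true matrix.

**Lemma A.1.** *Let $\pi$ be a topological ordering of $W\in\mathcal W$. Then $\pi$ is admissible. If $\alpha_v^\pi=1$, then $a_v(W)=a_v^\pi$, and $\lambda_v=0$ in every realization (1) of $W$. Conversely, $W^\pi\in\mathcal W$ for every admissible $\pi$.*

*Proof.* Let $S$ be the set of predecessors of $v$. The variable $N_v$ is uncorrelated with $X_S$ and $\xi$. So $(\alpha_v^\pi)^2$ equals one plus the residual variance of $\lambda_v^\top\xi$ given $X_S$.

If that variance is zero, then $\lambda_v^\top\xi=z^\top X_S$ for some $z$. Taking covariances with $N_S$ gives $z^\top\operatorname{Cov}(X_S,N_S)=0$. This matrix is unit triangular, so $z=0$ and $\lambda_v=0$. The regression residual of $X_v$ is then $N_v=a_v(W)^\top X$.

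For the converse, $(I-W^\pi)^\top\Sigma(I-W^\pi)$ is the diagonal matrix of squared pivots. ∎

Call $v\in T$ *removable from $T$* if $\alpha(v\mid T-v)\ge1$. This is the test in Algorithm 1.

**Lemma A.2.**

*(a) Intersections of closed sets are closed. The members of a chain of closed sets are all prefixes of one admissible ordering.*

*(b) For closed $T$, the set $T-v$ is closed if and only if $v$ is removable from $T$. If $S\subsetneq T$ are closed, then some node of $T\setminus S$ is removable from $T$. Algorithm 1 returns $\operatorname{cl}(S)$ for every input set $S$.*

*(c) Let $C$ be closed and $v\notin C$. Then $P_C(v)$ is closed, and $a_v^C$ is supported on every closed set containing $C+v$. If $v$ follows all of $C$ in an admissible ordering $\pi$, then it follows all of $P_C(v)$. If, in addition, $v$ is $C$-rigid, then $\alpha_v^\pi=1$ and $a_v^\pi=a_v^C$.*

*Proof.* Deleting predecessors cannot decrease a pivot.

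(a) Let $T$ be closed and $\pi$ admissible. List $T$ in the order induced by $\pi$. Then append the remaining nodes as they appear in an admissible ordering with prefix $T$. The result is admissible. It has $S\cap T$ as a prefix for every prefix $S$ of $\pi$. This proves the first claim. Applying the construction successively along a chain proves the second.

(b) If $v$ is removable, list $T-v$ in the order induced by an admissible ordering, then $v$, and then the remaining nodes as in (a). This shows that $T-v$ is closed. If $S\subsetneq T$ are closed, take an admissible ordering with both as prefixes. Its last node in $T$ is removable and lies outside $S$. With $S=T-v$, this also gives the converse of the first claim.

Algorithm 1 therefore maintains a closed superset of $S$, and it cannot stop at a proper superset of $\operatorname{cl}(S)$.

(c) By (b), $\operatorname{cl}(C+v)$ has a removable node outside $C$. By minimality this node is $v$, so $P_C(v)$ is closed. The support claim follows from the definition of closure.

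If $v$ follows all of $C$ in $\pi$, the prefix ending at $v$ contains $\operatorname{cl}(C+v)$. Hence $1\le\alpha_v^\pi\le\alpha_v^C$. When $\alpha_v^C=1$, the two nested regressions have the same residual variance, and so the same residual. ∎

In particular, every admissible ordering is a topological ordering of $\widehat W$, so $\widehat W$ is acyclic.

**Proof of Theorem 2.1.** For $W\in\mathcal W$, choose a topological ordering in which the predecessors of $v$ are exactly its ancestors. By Lemmas A.1 and A.2(c), they include $P(v)$. If $v$ is rigid, the same lemmas give $\lambda_v=0$ and $a_v(W)=\hat a_v$.

For both converses, choose an admissible $\pi$ with prefixes $P(v)$ and $P(v)+v$, and realize $W^\pi$ with latent roots. In this model all observed ancestors of $v$ lie in $P(v)$, and $\|\lambda_v\|^2=\hat\alpha_v^2-1$. ∎

Now fix a query $(J,t,g)$.

**Lemma A.3.** *Let $S$ be a prefix of a topological ordering of $W\in\mathcal W$. If $S$ contains no exposed node, then $b(W)_S=\hat b_S$.*

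*Proof.* Put $c_u=\hat a_u^\top\hat b$. Then $c_u=0$ for $u\notin J$. Since $S$ has no exposed node, $c_u=0$ for every non-rigid $u\in S$. Define

$$z=\sum_{r\in S,\ r\text{ rigid}}c_r\,\Sigma\hat a_r.$$

In a realization of any $W'\in\mathcal W$, Theorem 2.1(b) gives $\hat a_r^\top X=N_r$ for rigid $r$. Hence, for $u\in S$,

$$a_u(W')^\top z=\operatorname{Cov}\Big(N_u+\lambda_u^\top\xi,\ \sum_{r\in S,\ r\text{ rigid}}c_rN_r\Big)=c_u. \tag{9}$$

For each $u$, the proof of Theorem 2.1 supplies a matrix $W'\in\mathcal W$ with $a_u(W')=\hat a_u$. So $\hat a_u^\top(z-\hat b)=0$ for all $u\in S$. These vectors $\hat a_u$ are supported on $S$ and form a basis of $\mathbb R^S$. Thus $z_S=\hat b_S$.

Now take $W'=W$ in (9). Since $a_u(W)$ is supported on $S$, we get $a_u(W)^\top\hat b=0$ for $u\in S\setminus J$. Therefore $\hat b_S$ solves the equations (3) on $S$. ∎

For closed $T$, let $\mathcal B_T\subseteq\mathbb R^T$ be the affine hull of the vectors $b(W)_T$, over all $W\in\mathcal W$ that have a topological ordering with prefix $T$. A *direction* of $\mathcal B_T$ is a difference of two of its points. The query is identified exactly when $g^\top b$ is constant on $\mathcal B_V$.

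Let $S\subseteq T$ be prefixes of an admissible ordering $\pi$. We *extend* $b\in\mathbb R^S$ to $T$ by processing the new nodes in the order $\pi$. We set $b_v=t_v$ if $v\in J$, and we solve $(a_v^\pi)^\top b=0$ for $b_v$ otherwise.

Extension is an affine map, and it sends $\mathcal B_S$ into $\mathcal B_T$. To see this, take $W\in\mathcal W$ having a topological ordering with prefix $S$, and replace its columns outside $S$ by those of $W^\pi$. The new residuals have variance at least one. They are uncorrelated with $X_S$ and with one another. So the new matrix is compatible and has a topological ordering with prefix $T$. Its response on $T$ is the extension of $b(W)_S$.

**Lemma A.4.** *Let $T$ be closed, and let $v\notin J$ be removable from $T$. Each of the following implies that $e_v$ is a direction of $\mathcal B_T$.*

*(a) The set $T-v$ contains an exposed node, and $\alpha(v\mid T-v)>1$.*

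*(b) Another node $u$ is removable from $T$, the set $D=T-u-v$ contains an exposed node, and $X_u,X_v$ have nonzero partial covariance given $X_D$.*

*(c) Some closed $C\subseteq T-v$ contains an exposed node, and $v$ is not $C$-rigid.*

*Proof.* (a) Choose an exposed $m\in T-v$ with smallest closure. Then $P(m)$ contains no exposed node. Take an admissible $\pi$ with prefixes

$$P(m)\subset P(m)+m\subseteq T-v\subset T.$$

In $W^\pi$, replace the residual vector $a_v^\pi$ by $a_v^\pi+\varepsilon\hat a_m$. The residual covariance matrix changes only in its $\{m,v\}$ block. At $\varepsilon=0$ this block is diagonal with both entries greater than one. So the perturbed matrix is compatible for small $\varepsilon$.

Its response on $T-v$ does not depend on $\varepsilon$. This response equals $\hat b$ on $P(m)$ by Lemma A.3, and at $m$ because $m\in J$. The response at $v$ therefore changes by $-\varepsilon\hat a_m^\top\hat b$, which is nonzero for $\varepsilon\ne0$.

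(b) The nonzero partial covariance gives $\alpha(v\mid D)>\alpha(v\mid D+u)\ge1$. By (a), $e_v$ is a direction of $\mathcal B_{T-u}$. If $u\in J$, it extends to the direction $e_v$ of $\mathcal B_T$.

Otherwise it extends to $e_v+\rho e_u$, where $\rho$ is the coefficient of $X_v$ in the regression of $X_u$ on $X_{D+v}$. Exchanging $u$ and $v$ gives a second direction $e_u+\rho'e_v$. The product $\rho\rho'$ is the squared partial correlation, which is less than one. So $e_v$ is in the span of these two directions.

(c) We use induction on $|T|$. If $T=\operatorname{cl}(C+v)$, apply (a). Otherwise Lemma A.2(b) gives a removable $u\in T\setminus\operatorname{cl}(C+v)$. If the partial covariance of $X_u,X_v$ given $X_{T-u-v}$ is nonzero, apply (b).

Suppose it is zero. The node $v$ is still removable from the closed set $T-u$, so $e_v$ is a direction of $\mathcal B_{T-u}$ by induction. The regression of $X_u$ on $X_{T-u}$ has coefficient zero on $X_v$. Hence this direction extends to $e_v$. ∎

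**Lemma A.5.** *For every closed $T$, we have $\hat b_T\in\mathcal B_T$.*

*Proof.* We use induction on $|T|$. If $T$ has no exposed node, Lemma A.3 applies. If some removable $v$ belongs to $J$, then $\hat b_T$ is the extension of $\hat b_{T-v}$. So assume that $T$ has an exposed node and that no removable node is in $J$.

If only one node $v$ is removable, then $T=\operatorname{cl}(\{v\})$ by Lemma A.2(b). Extending $\hat b_{T-v}$ uses the equation $\hat a_v^\top b=0$, and so gives $\hat b_T$.

Otherwise take two removable nodes $u,v$ and put $D=T-u-v$. This set is closed and contains an exposed node. Suppose that $X_u,X_v$ have nonzero partial covariance given $X_D$. Then $e_v$ is a direction of $\mathcal B_T$ by Lemma A.4(b). The extension of $\hat b_{T-v}$ differs from $\hat b_T$ only at $v$, so $\hat b_T\in\mathcal B_T$.

Finally, suppose that the partial covariance is zero. Let $p_u,p_v$ be the values at $\hat b_D$ of the regressions of $X_u,X_v$ on $X_D$. The extensions of $\hat b_{D+u}$, $\hat b_{D+v}$ and $\hat b_D$ all equal $\hat b_D$ on $D$. Their coordinates at $(u,v)$ are

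$$(\hat b_u,p_v),\qquad(p_u,\hat b_v),\qquad(p_u,p_v).$$

The first extension plus the second minus the third is an affine combination, and it equals $\hat b_T$. ∎

**Proof of Theorem 2.2.** Lemma A.5 gives $\hat b\in\mathcal B_V$. Hence every identified query has the value $g^\top\hat b$.

*Sufficiency.* Suppose that Algorithm 2 returns a value. Take $W\in\mathcal W$ with a topological ordering $\pi$, and put $b=b(W)$. If no node is exposed, then $b=\hat b$ by Lemma A.3.

Otherwise let $m$ be the first exposed node in $\pi$, and let $S$ be the prefix ending at $m$. Lemma A.3 and $m\in J$ give $b_S=\hat b_S$. Also $C=\operatorname{cl}(\{m\})\subseteq S$. Consider a node $v$ with $y_v\ne0$ in (4).

- If $v\in S$, then $a_v^C$ is supported on $S$. So $(a_v^C)^\top b=(a_v^C)^\top\hat b=0$.
- If $v\notin S$, then $v$ is $C$-rigid and follows all of $C$. Lemmas A.1 and A.2(c) give $a_v(W)=a_v^C$. Since $v\notin J$, again $(a_v^C)^\top b=0$.

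The vectors $b$ and $\hat b$ agree on $C\cup J$. Therefore $g^\top b=h^\top b=h^\top\hat b=g^\top\hat b$.

*Necessity.* Suppose that the query is identified. Fix an exposed node $m$, with $C=\operatorname{cl}(\{m\})$ and expansion (4).

First assume that the set $F=\{v:y_v\ne0,\ \alpha_v^C>1\}$ is nonempty. The closed set $T=\operatorname{cl}(C\cup F)$ has a removable node $v\notin C$, and $v\in F$ by minimality of $T$. By Lemma A.4(c), $e_v$ is a direction of $\mathcal B_T$. Extend along an admissible $\pi$ with prefix $T$. This gives a direction $d$ of $\mathcal B_V$ with

$$d_T=e_v,\qquad d_J=0,\qquad (a_u^\pi)^\top d=0\quad(u\notin T\cup J).$$

We evaluate (4) at $d$. We have $h^\top d=0$, since $d$ vanishes on $C\cup J$. A term with $u\in T-v$ vanishes because $a_u^C$ is supported on the closed set $T-v$. A term with $u\notin T$ and $y_u\ne0$ vanishes because $u$ is $C$-rigid, so $a_u^C=a_u^\pi$. Thus $g^\top d=y_v\ne0$, a contradiction.

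So every $v$ with $y_v\ne0$ is $C$-rigid. For a closed set $T\supseteq C$, extend $\hat b_T$ to $V$. By Lemma A.5 the resulting vector $b$ lies in $\mathcal B_V$. By Lemma A.2(c),

$$g^\top b=h^\top\hat b+\sum_{u\in T\setminus(C\cup J)}y_u\,(a_u^C)^\top\hat b. \tag{10}$$

For $T=C$ the sum is empty. Since the query is identified, the sum is zero for every closed $T\supseteq C$.

Suppose that $y_v(a_v^C)^\top\hat b\ne0$ for some $v$, and choose such a $v$ with $T=\operatorname{cl}(C+v)$ smallest. Every other index $u$ in the sum has $\operatorname{cl}(C+u)\subseteq T-v$, so its term is zero. The sum in (10) then has exactly one nonzero term, a contradiction. Both tests in Step 3 are therefore passed. ∎

**Proof of Theorem 2.3.** We use the following bound. Let $u\in S$, and let $Y_1,Y_2$ be nonzero uncorrelated linear combinations of $X_S$, with coefficients $c_1,c_2$ on $X_u$. Then

$$\alpha(u\mid S-u)^{-2}\ge\frac{c_1^2}{\operatorname{Var}Y_1}+\frac{c_2^2}{\operatorname{Var}Y_2}. \tag{11}$$

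This is Bessel's inequality for the variable $a(u\mid S-u)^\top X/\alpha(u\mid S-u)^2$, whose covariance with $Y_k$ is $c_k$.

We claim that in every admissible ordering, each $v\notin B$ follows all its true parents. These parents are observed. Suppose the claim fails. Let $u$ be the last node that comes after one of its children $v\notin B$. Let $w$ be the weight of $u\to v$, and let $S$ be the prefix ending at $u$. By the choice of $u$, all parents of $v$ lie in $S$. So $N_v$ is a linear combination of $X_S$ with coefficient $-w$ on $X_u$.

If $u\in B$, the edge is not weak. Applying (11) to $N_v$ and $X_u$ gives the lower bound $w^2+1/\Sigma_{uu}>1$. If $u\notin B$, all parents of $u$ also lie in $S$, again by the choice of $u$. Applying (11) to $N_v$ and $N_u$ gives $w^2+1>1$. Both cases contradict admissibility.

Apply the claim to an admissible ordering in which $v\notin B$ has predecessor set $P(v)$. It gives $\hat\alpha_v\le1$, so $v$ is rigid, and Theorem 2.1(b) recovers its equation. If $J\cap B=\emptyset$, no node is exposed, and Lemma A.3 identifies the query. ∎

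**Proof of Proposition 3.1.** We build a model (1) with $\xi\in\mathbb R^k$, one equation at a time. Suppose that the first $v-1$ equations reproduce the corresponding block of $\Sigma$. Let $MX$ be the linear projection of $\xi$ on $X_1,\dots,X_{v-1}$, and let $Q$ be the residual covariance matrix. Initially $M=0$ and $Q=I$.

Add the equation $X_v=w^\top X+\lambda^\top\xi+N_v$, where $w$ is supported on the earlier nodes. The regression vector of $X_v$ is $w+M^\top\lambda$, and its residual variance is $1+\lambda^\top Q\lambda$. So the first $v$ equations reproduce their block of $\Sigma$ if and only if

$$\lambda^\top Q\lambda=r_v^2,\qquad e_v-w=a_v^\pi+M^\top\lambda. \tag{12}$$

Any $\lambda$ satisfying the first equation is allowed, and the second then determines $w$. The covariance of $\xi$ with the new regression residual is $Q\lambda$. Hence the updated matrices satisfy

$$M'=M+\frac{Q\lambda(a_v^\pi)^\top}{\alpha_v^2},\qquad Q'=Q-\frac{Q\lambda\lambda^\top Q}{\alpha_v^2}=(Q^{-1}+\lambda\lambda^\top)^{-1}.$$

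Put $\mu=Mb$. Since $(a_v^\pi)^\top b=\alpha_vx_v$, the requirement $(e_v-w)^\top b=c_v$ is equivalent to

$$\lambda^\top\mu=c_v-\alpha_vx_v. \tag{13}$$

We claim that $\mu^\top Q^{-1}\mu=\tau_{v-1}$ whenever (12) and (13) hold at all earlier steps. This is true initially. If it holds at step $v$, then (12) and (13) give $\mu'=\mu+Q\lambda x_v/\alpha_v$ and $\lambda^\top\mu'=c_v-x_v/\alpha_v$. Therefore

$$\begin{aligned}
\mu'^\top Q'^{-1}\mu'&=\tau_{v-1}+\frac{2x_v(c_v-\alpha_vx_v)}{\alpha_v}+\frac{r_v^2x_v^2}{\alpha_v^2}+\Big(c_v-\frac{x_v}{\alpha_v}\Big)^2\\
&=\tau_{v-1}+c_v^2-x_v^2=\tau_v.
\end{aligned}$$

By Cauchy–Schwarz, $|\lambda^\top\mu|\le r_v\sqrt{\tau_{v-1}}$. So (6) is necessary for every $k$.

Conversely, let $k=2$. As $\lambda$ runs over the ellipse $\lambda^\top Q\lambda=r_v^2$, the value $\lambda^\top\mu$ fills the interval with endpoints $\pm r_v\sqrt{\tau_{v-1}}$. Under (6), we can thus satisfy (12) and (13) at every step. For $k=1$ both endpoints are available, which suffices when (6) holds with equality. ∎

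The proof also shows that the first $v$ inequalities in (6) imply $\tau_v\ge0$.

**Proof of Theorem 3.2.** (a) Given $W\in\mathcal W$, apply Proposition 3.1 to a topological ordering of $W$, with $b=b(W)$ and $c=(I-W)^\top b$. It gives a compatible $W'$ with at most two latent variables and $(I-W')^\top b=c$. Since $c$ vanishes outside $J$, we have $b(W')=b$.

(b) Take $b=e_i+we_j$ and $c=(I-W)^\top b$. Then $W_{ij}=w$ exactly when $c_j=0$. The other entries of $c$ may be chosen freely subject to (6). We have $x_v=[U^{-1}]_{iv}$ for $v<j$, and $\alpha_jx_j=w-W_{ij}^\pi$. So inequality $j$ of (6) reads

$$|w-W^\pi_{ij}|\le r_j\sqrt{\tau_{j-1}}.$$

For $v<j$, the largest allowed value of $|c_v|$ is $\alpha_v|x_v|+r_v\sqrt{\tau_{v-1}}$. It gives

$$\sqrt{\tau_v}=\alpha_v\sqrt{\tau_{v-1}}+r_v|x_v|.$$

The right side increases with $\tau_{v-1}$, so making this choice at every step maximizes $\tau_{j-1}$. Unrolling the recursion gives (7). For $v>j$ we can choose $c_v$ to make (6) an equality. Hence every $w$ in the interval is attained. At its endpoints all the inequalities are equalities, so one latent variable suffices.

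(c) The total effect is $b_j$, where $(I-W)^\top b=e_i$. With $c=e_i$, the inequalities (6) say that $x_v=0$ for $v<i$, that $x_i=1/\alpha_i$, and that

$$x_v^2\le s_v^2\tau_{v-1},\qquad \tau_{v-1}=s_i^2-\sum_{i<u<v}x_u^2\qquad(v>i). \tag{14}$$

These conditions define a compact, convex, symmetric set of vectors $(x_v)_{v>i}$. Since $b=U^\top x$,

$$b_j=\frac{U_{ij}}{\alpha_i}+\sum_{i<v\le j}U_{vj}x_v. \tag{15}$$

So the range is a closed interval centered at $U_{ij}/\alpha_i$. Write $|x_v|=z\sqrt{\tau_{v-1}}$ with $0\le z\le s_v$, so that $\tau_v=(1-z^2)\tau_{v-1}$. By backward induction, the largest value of $\sum_{v\le u\le j}U_{uj}x_u$ for a given $\tau_{v-1}$ is $\sqrt{\tau_{v-1}}\,R_v$. Taking $v=i+1$ completes the proof. ∎

**Proof of Theorem 3.3.** Let $\Gamma$ be a simple graph with $n\ge3$ vertices, at least one edge, and independence number $\operatorname{ind}(\Gamma)$. Put $\gamma=1/(20n^3)$. Take the following independent centered Gaussian variables:

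- $X_0$, of variance 2;
- $Z_e$, of variance $1+\frac32\gamma^2$, for each edge $e$;
- $N_m$ for each vertex $m$, and $N_*$, all of variance 1.

Put $Y_m=N_m+\gamma\sum_{e\ni m}Z_e$, so that $1\le\operatorname{Var}Y_m\le1+2n\gamma^2$. The observed variables are $X_0$ and

$$X_e=2X_0+Z_e,\qquad X_m=\frac{X_0}{n}+Y_m,\qquad X_*=X_0-\sum_mX_m+N_*=N_*-\sum_mY_m.$$

Substituting $Z_e=X_e-2X_0$ gives an acyclic model whose noise variances are all at least one. Hence $\mathcal W\ne\emptyset$. There are $q\le n^2$ variables. The entries of $\Sigma$ and $\Sigma^{-1}$ are rational and polynomially bounded, so the condition number is polynomial. We study the total effect of $0$ on $*$.

*Step 1: the admissible orderings.* The diagonal of $\Sigma^{-1}$ equals 2 at each vertex. It equals $(1+\frac32\gamma^2)^{-1}+2\gamma^2>1$ at each edge, and it exceeds 1 at $0$. So $*$ is last in every admissible ordering. Each edge follows $0$, because $\operatorname{Var}(X_0\mid X_e)<1$. The predecessors of $0$ therefore form a set $A$ of vertices.

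Suppose that both ends $m,m'$ of an edge $e$ lie in $A$. The variables $Y_m-\gamma Z_e$, $Y_{m'}-\gamma Z_e$ and $Z_e$ are independent. So the inverse squared pivot of $e$ is at least

$$\frac1{1+\frac32\gamma^2}+\frac{2\gamma^2}{1+2n\gamma^2}\ \ge\ 1+\frac{\gamma^2}2-4n\gamma^4\ >\ 1.$$

Thus $A$ is an independent set.

Conversely, let $A$ be independent. List $A$, then $0$, then the edges, then the other vertices, and finally $*$. The vertices and $*$ have pivots at least one, since their own noise is independent of their predecessors. The inverse squared pivot of $0$ is at most $\frac12+|A|/n^2\le1$. That of an edge is at most $(1+\frac32\gamma^2)^{-1}+\gamma^2\le1$, even if we also condition on all other edges. So this ordering is admissible.

*Step 2: the effect for a given ordering.* The variables $Y_m$ for $m\in A$ are independent. The projection of $X_*$ on $(X_A,X_0)$ is therefore $-\sum_{m\in A}\kappa_mY_m$, where

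$$\kappa_m=\frac{2\operatorname{Var}Y_m-1}{\operatorname{Var}Y_m}\in[1,\ 1+2n\gamma^2].$$

The first term of (15) is the coefficient of $X_0$ in this projection, namely $\sum_{m\in A}\kappa_m/n$. It is within $2n\gamma^2$ of $|A|/n$.

After node $0$, an edge has $r_v^2\le\frac32\gamma^2$, a vertex has $r_v^2\le2n\gamma^2$, and $r_*=0$. By (14), the sum of $x_v^2$ over these nodes is at most $3n^2\gamma^2$. Also $\sum_vU_{v*}^2=\operatorname{Var}X_*\le3n$. By Cauchy–Schwarz, the sum in (15) is at most $3n^{3/2}\gamma$ in absolute value. Every effect compatible with this ordering therefore differs from $|A|/n$ by at most

$$3n^{3/2}\gamma+2n\gamma^2<\frac1{4n}.$$

*Step 3: the reduction.* The set $A$ can be empty or a maximum independent set. Hence $|n\omega-\operatorname{ind}(\Gamma)|<1/2$.

For every fixed $\epsilon>0$, approximating $\operatorname{ind}(\Gamma)$ within a factor $n^{1-\epsilon}$ is NP-hard (Zuckerman, 2007, applied to the complement graph). Since $q^{1/2-\epsilon}\le n^{1-2\epsilon}$, part (a) follows.

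For (b), take $1\le k\le n$ and replace $X_*$ by $X_*-(k-\frac12)X_0/n$. Step 1 is unchanged, and every value in (15) decreases by $(k-\frac12)/n$. All compatible effects are then negative if and only if $\operatorname{ind}(\Gamma)<k$. ∎

**Proof of Proposition 3.4.** In any compatible model, the total effect of $i$ on $j$ is $\operatorname{Cov}(X_j,N_i)$. By Theorem 2.1(a), $N_i$ is uncorrelated with $X_{P(i)}$, while $\operatorname{Cov}(X_i,N_i)=1$. So the projection of $N_i$ on $X_C$ has variance $\hat\alpha_i^{-2}$, and

$$\operatorname{Cov}(X_j,N_i)=\beta+\operatorname{Cov}\big(a(j\mid C)^\top X,\ N_i\big).$$

In the last covariance, $N_i$ may be replaced by its residual given $X_C$, which has variance $1-\hat\alpha_i^{-2}$. Cauchy–Schwarz gives the bound. ∎
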